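\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\spa}[1]{\mathcal{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ct}{\,\tilde\otimes\,}
\newcommand{\vertj}{\vert\kern-0.25ex\vert\kern-0.25ex\vert}
\newcommand{\verti}[1]{\vertj #1\vertj}
\newcommand{\Chat}{\widehat{C}}
\newcommand{\Cclip}{\check{C}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\DoS}{DoS}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Minimax Separable Expansions for Covariance Estimation\\ under Fourth Moments}
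\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance of a random surface can be estimated by keeping $R$ terms of its separable expansion. Assuming a finite fourth moment, Masak, Sarkar and Panaretos bounded the resulting error by a bias term plus a stochastic term. The latter depends on spectral gaps, grows at least as $R^{3/2}$, and shows no gain over the empirical covariance. Later bounds do show a gain, but for Gaussian-like data. We return to the fourth moment assumption and clip the separable expansion of each observation at a level computed from the sample. The stochastic error of the resulting estimator grows at most as $R^{1/4}$. The bound holds for every sample size in arbitrary separable Hilbert spaces, and involves neither gaps nor logarithms. For $N$ surfaces on a $K_1\times K_2$ grid, with kurtosis at most $\kappa$ and an $R$-separable covariance of operator norm at most one, we prove that the minimax squared Hilbert--Schmidt risk is $K_1K_2\min\{1,\kappa\sqrt R\,(K_1+K_2)/N\}$ up to absolute constants. The Gaussian rate is therefore unattainable, and the risk is not proportional to the number of parameters. We also show that the existing estimators miss the optimal rate, and that $R$ can be selected from the data.
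\end{abstract}

\tableofcontents

\section{Introduction}

We study how accurately the covariance of a random surface can be estimated when it is close to a short sum of separable terms and little is known about the tails of the data. The setting is that of functional data analysis \cite{hsing}. A typical example is a process $X=(X(t,s),\,t\in T,s\in S)$, indexed by time and space and regarded as a random element of $\spa L_2(T\times S)$. Given independent copies $X_1,\dots,X_N$, the task is to estimate the covariance operator $C$, or equivalently its kernel $c(t,s,t',s')$, in the Hilbert--Schmidt norm $\verti{\cdot}_2$.

On a $K\times K$ grid, the empirical covariance $\Chat_N$ has $K^4$ entries and its squared error is typically of order $K^4/N$. Separability, meaning $c(t,s,t',s')=a(t,t')b(s,s')$, removes most of these unknowns, but is often rejected by data \cite{aston}. Masak, Sarkar and Panaretos \cite{msp} proposed to work instead with the \emph{separable expansion}
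\[
c(t,s,t',s')=\sum_{r=1}^\infty\sigma_r\,a_r(t,t')\,b_r(s,s'),\qquad \sigma_1\ge\sigma_2\ge\dots\ge0,
\]
which every covariance possesses, and which for matrices goes back to \cite{vanloan}. Their estimator $\Chat_{R,N}$ consists of the first $R$ terms in the expansion of $\Chat_N$. Their main result \cite[Theorem~1]{msp} says that, if $\E\|X\|^4<\infty$ and $\sigma_1>\dots>\sigma_{R+1}$, then
\begin{equation}\label{eq:msp}
\verti{\Chat_{R,N}-C}_2\le\Big(\sum_{r>R}\sigma_r^2\Big)^{1/2}+\mathcal O_{\Prob}\Big(\frac{a_R}{\sqrt N}\Big),\qquad a_R=\verti{C}_2\sum_{r=1}^R\frac{\sigma_r}{\alpha_r},
\end{equation}
where $\alpha_r=\min\{\sigma_{r-1}^2-\sigma_r^2,\sigma_r^2-\sigma_{r+1}^2\}$. Since $\alpha_r\le\sigma_r^2\le\verti C_2^2/r$, one always has $a_R\ge\frac23R^{3/2}$. Moreover, in the proof $a_R$ multiplies the whole error of $\Chat_N$. So \eqref{eq:msp} cannot explain why the truncated expansion should be more accurate than the empirical covariance.

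Such an explanation is available for light tails. For Gaussian matrices of size $K_1\times K_2$ with an $R$-separable covariance, Tsiligkaridis and Hero \cite{hero} soft-threshold the empirical scores and obtain a squared error essentially of order $R(K_1^2+K_2^2)/N$. Puchkin and Rakhuba \cite{puchkin} replaced the dimensions by effective ranks, and Patarusau et al.\ \cite{patarusau} sharpened their analysis and extended it to three-way data. These two papers are the closest to ours. Both assume an exponential moment bound of Hanson--Wright type for all quadratic forms of the data.

Less is known for heavy tails. Zhang, Shen and Kong \cite{zhang} truncate the data to estimate a separable covariance with bandable factors. Minsker \cite{minsker}, building on \cite{catoni}, estimates the mean of a heavy-tailed random matrix by shrinking the spectrum of each observation; see also \cite{ke}. His Corollary~3.1 can be applied to our problem. For data of bounded kurtosis, it leads to a squared error of order $RK^3\log(K)/N$ on a $K\times K$ grid, which is worse than that of $\Chat_N$ once $R\ge K$. For unstructured covariances, bounded kurtosis suffices for nearly Gaussian accuracy \cite{mendelson}, so one might expect the correct rate to be $RK^2/N$.

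We show that the correct rate is $\sqrt R\,K^3/N$. In detail, the paper makes the following contributions.
\begin{enumerate}
\item Assuming only $\E\|X\|^4<\infty$, we construct an $R$-separable estimator whose error is at most the bias in \eqref{eq:msp} plus a term of order $R^{1/4}\sqrt{v/N}$ (Theorem~\ref{thm:main}). The moment $v$ is at most $\sqrt2\,\E\|X\|^4$ and can be arbitrarily smaller. No gap condition is needed, $R$ is the only tuning parameter, and the estimator is computed from the surfaces without forming $\Chat_N$.

\item We determine the minimax risk under bounded kurtosis, up to absolute constants and jointly in the grid sizes, $R$, the kurtosis and $N$ (Theorem~\ref{thm:minimax}). We also find the minimax rate on infinite-dimensional classes with decaying scores (Corollary~\ref{cor:decay}). To our knowledge, neither the upper nor the lower bounds were known.

\item We give a gap-free bound for the original estimator $\Chat_{R,N}$ (Theorem~\ref{thm:original}). We then show that under bounded kurtosis both this estimator and that of \cite{hero,puchkin} can be as slow as the unstructured rate (Proposition~\ref{prop:failure}).

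\item We prove an oracle inequality for a hold-out choice of $R$ (Theorem~\ref{thm:selection}). On grids the selected estimator is adaptively minimax, and it keeps the faster known rates when the data happen to be Gaussian.
\end{enumerate}

The upper bounds come from measuring the matrix variance in the Hilbert--Schmidt norm, where it is customary to use the operator norm. Under bounded kurtosis the two norms have the same worst-case order, and the former saves both a factor $\sqrt R$ and the logarithm. The paper is theoretical, and all proofs are in the appendices.

\section{Mathematical Background}\label{sec:background}

All Hilbert spaces are real and separable. For a compact operator $F$ with singular values $s_1(F)\ge s_2(F)\ge\cdots$, the Hilbert--Schmidt and operator norms are $\verti F_2$ and $\verti F_\infty$. We also use the norms
\[
\verti F_{(k)}=\Big(\sum_{i\le k}s_i(F)^2\Big)^{1/2}=\sup_P\verti{FP}_2,\qquad k=1,2,\dots,
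\]
where $P$ ranges over orthogonal projections of rank at most $k$. Clearly $\verti F_{(k)}\le\min\{\sqrt k\,\verti F_\infty,\verti F_2\}$, and
\begin{equation}\label{eq:dual}
|\langle F,U\rangle|\le\verti F_{(k)}\verti U_2\qquad\text{whenever }\operatorname{rank}(U)\le k .
\end{equation}
The space of Hilbert--Schmidt operators on $\spa H$ is $\spa S_2(\spa H)$, and $\preceq$ is the positive semi-definite order.

Let $\spa H=\spa H_1\otimes\spa H_2$. We identify $e\otimes f$ with the operator $\langle f,\cdot\rangle e$. Every $x\in\spa H$ is then a Hilbert--Schmidt operator from $\spa H_2$ to $\spa H_1$, with $\verti x_2=\|x\|$. On a grid, this amounts to viewing a surface as a matrix. For surfaces $x,y\in\spa L_2(T\times S)$, the operator $x^*y$ has kernel $\int_Tx(t,s)y(t,s')\,dt$.

We follow the notation of \cite{msp}. For $A\in\spa S_2(\spa H_1)$ and $B\in\spa S_2(\spa H_2)$, the separable operator $A\ct B$ maps $e\otimes f$ to $Ae\otimes Bf$. The \emph{partial inner products} are the continuous bilinear maps with $T_1(A\ct B,A')=\langle A,A'\rangle B$ and $T_2(A\ct B,B')=\langle B,B'\rangle A$. The \emph{rearrangement} of $G\in\spa S_2(\spa H)$ is the operator
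\[
\spa R(G)=T_2(G,\cdot):\spa S_2(\spa H_2)\to\spa S_2(\spa H_1).
\]
The map $\spa R$ is a linear isometry for the Hilbert--Schmidt norms. The singular value decomposition of $\spa R(G)$ gives the separable expansion $G=\sum_r\sigma_r(G)A_r\ct B_r$, and the $\sigma_r(G)$ are called \emph{scores}. The rank of $\spa R(G)$ is the \emph{degree-of-separability} $\DoS(G)$, and we call $G$ \emph{$R$-separable} if $\DoS(G)\le R$. The first $R$ terms of the expansion form a best $R$-separable approximation of $G$. If scores are tied, any choice will do in what follows.

Throughout, $X$ is a random element of $\spa H$ with $\E\|X\|^4<\infty$. We take $\E X=0$, and treat an unknown mean in Remark~\ref{rem:mean}. Thus $C=\E(X\otimes X)$ and $\Chat_N=N^{-1}\sum_nX_n\otimes X_n$. The error of the best $R$-separable approximation of $C$ is denoted by
\[
\mathsf b_R=\Big(\sum_{r>R}\sigma_r(C)^2\Big)^{1/2}.
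\]

\section{Methodology}\label{sec:methodology}

\subsection{The Separable Expansion of One Observation}

Let $x=\sum_is_i\,e_i\otimes f_i$ be the singular value decomposition of a surface $x\in\spa H$. Then
\begin{equation}\label{eq:single}
x\otimes x=\sum_{i,j}s_is_j\,(e_i\otimes e_j)\ct(f_i\otimes f_j).
\end{equation}
Both families of factors are orthonormal. Hence \eqref{eq:single} is the separable expansion of $x\otimes x$, up to the order of the terms. A single observation with a large score can create a spurious term in the expansion of $\Chat_N$, and we prevent this by capping the scores.

\begin{definition}[Clipping]
For $\tau\in[0,\infty]$, let
\[
[x\otimes x]_\tau=\sum_{i,j}\min(s_is_j,\tau)\,(e_i\otimes e_j)\ct(f_i\otimes f_j),\qquad
\Chat_N^{\,\tau}=\frac1N\sum_{n=1}^N[X_n\otimes X_n]_\tau .
\]
\end{definition}

This is the spectrum-wise truncation of \cite{minsker,ke}, applied to $\spa R(x\otimes x)$. Applied to $x\otimes x$ itself, it would merely rescale $x$. Clipping preserves the possibility of computing at the level of the data.

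\begin{lemma}\label{lem:compute}
Let $\mat X=\mat U\operatorname{diag}(s_i)\mat V^\top\in\R^{K_1\times K_2}$ be a singular value decomposition, and let $\mat W[i,j]=\min(s_is_j,\tau)$. With $\circ$ denoting the entrywise product,
\[
T_1([\mat X\otimes\mat X]_\tau,\mat A)=\mat V\{\mat W\circ(\mat U^\top\mat A\mat U)\}\mat V^\top,\qquad
T_2([\mat X\otimes\mat X]_\tau,\mat B)=\mat U\{\mat W\circ(\mat V^\top\mat B\mat V)\}\mat U^\top .
\]
\end{lemma}

\subsection{Estimation}

For $x,y\in\spa H$, let $h(x,y)=\verti{x^*y}_2^4+\verti{xy^*}_2^4$. With $X'$ an independent copy of $X$, define
\begin{equation}\label{eq:moments}
m=\E\|X\|^4,\qquad v=\{\E\,h(X,X')\}^{1/2},\qquad\rho_R=\min\{\sqrt R\,v,\;m\}.
\end{equation}
Since $h(x,y)\le2\|x\|^4\|y\|^4$, we have $v\le\sqrt2\,m<\infty$. The sample versions are
\[
\hat m=\frac1N\sum_{n}\|X_n\|^4,\qquad
\hat v=\frac1N\Big\{\sum_{n\ne l}h(X_n,X_l)\Big\}^{1/2},\qquad
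\hat\rho_R=\min\{\sqrt R\,\hat v,\;\hat m\}.
\]
The terms with $n=l$ are left out because their expectation is an eighth moment. The clipping level and the estimator are
\begin{equation}\label{eq:estimator}
\hat\tau=\hat v\,\sqrt{\frac{N}{8\hat\rho_R}},\qquad\qquad
\Cclip_{R,N}\in\argmin_{\DoS(G)\le R}\verti{\Chat_N^{\,\hat\tau}-G}_2 ,
\end{equation}
with $\hat\tau=0$ if $\hat v=0$. If $\max_n\verti{X_n}_\infty^2\le\hat\tau$, nothing is clipped and we recover the estimator $\Chat_{R,N}$ of \cite{msp}.

The power iteration in \cite[Algorithm~1]{msp} accesses its input only through $T_1$ and $T_2$. By Lemma~\ref{lem:compute}, one iteration on $\Chat_N^{\,\hat\tau}$ costs $\mathcal O(NK^3)$ operations on a $K\times K$ grid, as it does on $\Chat_N$. The singular value decompositions and $\hat v$ are computed once. This takes $\mathcal O(NK^3+N^2K^2)$ operations, because $\verti{x^*y}_2^2=\langle xx^*,yy^*\rangle$.

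\subsection{Degree-of-separability Selection}\label{sec:selection}

We use a hold-out version of the cross-validation criterion in \cite[Section~3.5]{msp}. Let $X_1',\dots,X_N'$ be a second sample, independent of the first, and fix an integer $L\ge0$. Let $G_1,\dots,G_J$, with $J=2L+2$, be the estimators $\Cclip_{R,N}$ and $\Chat_{R,N}$ for $R=1,2,4,\dots,2^L$, computed from the first sample. We select
\begin{equation}\label{eq:holdout}
\hat\jmath\in\argmin_{1\le j\le J}\Big\{\verti{G_j}_2^2-\frac2N\sum_{n=1}^N\langle X_n',G_jX_n'\rangle\Big\}.
\end{equation}
The data thus decide both how many terms to keep and whether to clip.

\section{Non-asymptotic Theory}\label{sec:theory}

\subsection{Fully Observed Functional Data}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $X_1,\dots,X_N$ be independent copies of a centred random element $X$ of $\spa H_1\otimes\spa H_2$ with $\E\|X\|^4<\infty$. For all $N\ge1$ and $R\ge1$, the estimator \eqref{eq:estimator} satisfies
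\[
\verti{\Cclip_{R,N}-C}_2\le\Big(\sum_{r>R}\sigma_r^2\Big)^{1/2}+\xi,\qquad\text{where}\qquad
\E\,\xi^2\le\frac{81\min\{\sqrt R\,v,\;m\}}{N}.
\]
\end{theorem}

The bias is that of \eqref{eq:msp}, with the same constant one. The stochastic term in \eqref{eq:msp} is of order $a_R\sqrt{m/N}$. Here $a_R$ has become $R^{1/4}$, and $m$ has become $v$. The second entry of the minimum is the elementary part of the theorem: it says that the stochastic error never exceeds a constant times the usual bound for $\Chat_N$. The gain lies in the first entry.

To quantify it, we say that $X$ has \emph{kurtosis at most $\kappa$} if
\begin{equation}\label{eq:kurtosis}
\E\langle X,u\rangle^4\le\kappa\,\{\E\langle X,u\rangle^2\}^2\qquad\text{for all }u\in\spa H.
\end{equation}
Let $M_1=\E(XX^*)$ and $M_2=\E(X^*X)$ be the temporal and spatial marginal covariances, that is, the partial traces of $C$ \cite{aston}. Both have trace $\Tr C$, so their effective dimensions are $\mathsf r_j=(\Tr C)^2/\verti{M_j}_2^2\ge1$.

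\begin{corollary}\label{cor:kurtosis}
Under \eqref{eq:kurtosis}, we have $v\le\kappa(\verti{M_1}_2^2+\verti{M_2}_2^2)$ and $m\le\kappa(\Tr C)^2$. Consequently, in Theorem~\ref{thm:main},
\[
\E\,\xi^2\le81\,\kappa\,\frac{(\Tr C)^2}{N}\,\min\Big\{1,\;\sqrt R\,\Big(\frac1{\mathsf r_1}+\frac1{\mathsf r_2}\Big)\Big\}.
\]
\end{corollary}

For comparison, $\E\verti{\Chat_N-C}_2^2\ge\{(\Tr C)^2-\verti C_2^2\}/N$. For fixed $\kappa$, the bound of the corollary is of smaller order than $(\Tr C)^2/N$ in the whole range $R\ll\min(\mathsf r_1,\mathsf r_2)^2$.

The same technique improves \eqref{eq:msp} for the unclipped estimator. An extra term now records the largest observation.

\begin{theorem}\label{thm:original}
In the setting of Theorem~\ref{thm:main}, let $\mu_N=\E\max_{n\le N}\verti{X_n}_\infty^4$. Then $\verti{\Chat_{R,N}-C}_2\le\mathsf b_R+\xi'$, where
\[
\E\,\xi'^2\le\min\Big\{\frac{12\sqrt R\,v}{N}+\frac{32R\,\mu_N}{N^2},\;\frac{4m}N\Big\}.
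\]
\end{theorem}

For a fixed distribution $\mu_N=o(N)$, so for fixed $R$ the extra term is eventually negligible. Proposition~\ref{prop:failure} below shows that it is not negligible uniformly.

\begin{remark}\label{rem:mean}
Suppose that $\E X$ is unknown and $N\ge2$, and define $m$ and $v$ from $X-\E X$. A standard device (see \cite{ke}) is to use the differences $(X_{2n-1}-X_{2n})/\sqrt2$, $n\le\lfloor N/2\rfloor$. They are independent and centred, with covariance $C$. By Minkowski's inequality, their moments \eqref{eq:moments} are at most $4m$ and $4v$. As $\lfloor N/2\rfloor\ge N/3$, Theorem~\ref{thm:main} holds for the estimator built from them, with $81$ replaced by $972$.
\end{remark}

We turn to the selection of $R$. Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of the covariance operator of $X\otimes X$, and let $w=\{\E\langle X,X'\rangle^4\}^{1/2}$.

\begin{theorem}\label{thm:selection}
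In the setting of Theorem~\ref{thm:main}, the rule \eqref{eq:holdout} satisfies $\verti{G_{\hat\jmath}-C}_2\le\min_j\verti{G_j-C}_2+\zeta$, where $\E\,\zeta^2\le4N^{-1}\sum_{i\le J}\gamma_i$. In particular,
\[
\big\{\E\verti{G_{\hat\jmath}-C}_2^2\big\}^{1/2}\le\min_{1\le R\le2^L}\Big\{\mathsf b_R+11\sqrt{\frac{\rho_R}N}\Big\}+2\sqrt{\frac{\min\{\sqrt J\,w,\,m\}}N}.
\]
Under \eqref{eq:kurtosis}, $w\le\kappa\verti C_2^2$.
\end{theorem}

For Gaussian data $\gamma_1\le2\verti C_\infty^2$, so selection costs only $\E\,\zeta^2\le8J\verti C_\infty^2/N$. The light-tailed rates of \cite{hero,puchkin} are derived from bounds on $\verti{\spa R(\Chat_N-C)}_\infty$. By Lemma~\ref{lem:perturb} below, such bounds apply to the unclipped candidates, and so they pass to $G_{\hat\jmath}$.

\subsection{Data Observed on a Regular Grid}

Let $\spa H=\R^{K_1\times K_2}$ with the Frobenius inner product. Denote by $\spa P(R,\kappa)$ the set of centred distributions on $\spa H$ with kurtosis at most $\kappa$, $\verti C_\infty\le1$ and $\DoS(C)\le R$. Every covariance on $\spa H$ has $\DoS(C)\le\min(K_1,K_2)^2$, so the next theorem covers all degrees.

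\begin{theorem}\label{thm:minimax}
Let $K_1,K_2,N\ge1$, $1\le R\le\min(K_1,K_2)^2$ and $\kappa\ge9$. Put
\[
\varphi=K_1K_2\,\min\Big\{1,\;\frac{\kappa\sqrt R\,(K_1+K_2)}{N}\Big\}.
\]
Then, with the infimum taken over all estimators based on $N$ observations,
\[
10^{-6}\,\varphi\;\le\;\inf_{\widetilde C}\sup_{\spa P(R,\kappa)}\E\verti{\widetilde C-C}_2^2\;\le\;81\,\varphi .
\]
The upper bound is attained by $\Cclip_{R,N}$, rescaled to have Hilbert--Schmidt norm $\sqrt{K_1K_2}$ whenever its norm is larger.
\end{theorem}

For fixed $\kappa$ and large $N$, the rate $\varphi$ is the geometric mean of the Gaussian rate $R(K_1^2+K_2^2)/N$ and the unstructured rate $K_1^2K_2^2/N$. The slowdown is caused by dependence within a surface, and it persists when all moments exist. Indeed, for $\kappa=9$ the distributions in our lower bound satisfy $\|\langle X,u\rangle\|_{L_s}\le s\|\langle X,u\rangle\|_{L_2}$ for all $u$ and all $s\ge2$. They repeat one block of rows many times with random signs. The copies are uncorrelated, but carry no new information.

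The rate can be attained without knowing $R$ or $\kappa$. Take $L=\lceil2\log_2\min(K_1,K_2)\rceil$ in Theorem~\ref{thm:selection}. Then $J\le(K_1+K_2)^2$ and $w\le\kappa K_1K_2$. Hence $G_{\hat\jmath}$, rescaled as above, has risk at most an absolute constant times $\varphi$ on all the classes $\spa P(R,\kappa)$ at once.

The existing estimators do not attain this rate. Let $\Chat^{\rm soft}_\lambda$ be obtained from $\Chat_N$ by replacing each score $\hat\sigma_r$ by $(\hat\sigma_r-\lambda)_+$. This is the estimator of \cite{hero,puchkin}.

\begin{proposition}\label{prop:failure}
Let $d=K_1K_2\ge13$ and $N\ge1$. There is a distribution in $\spa P(1,18)$ under which, with probability at least $1/4$,
\[
\min_{R\ge2}\verti{\Chat_{R,N}-C}_2\ge\frac{d-1}{8\sqrt N}
\qquad\text{and}\qquad
\inf_{\lambda\ge0}\verti{\Chat^{\rm soft}_\lambda-C}_2\ge\min\Big\{\frac{\sqrt d}{24},\frac{d-1}{12\sqrt N}\Big\}.
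\]
\end{proposition}

Thus, for $R\ge2$ and $\kappa\ge18$, both estimators have maximal risk over $\spa P(R,\kappa)$ at least of order $d\min\{1,d/N\}$. This is the rate for a covariance with no structure at all.

\begin{remark}
Suppose that the data have covariance $C'$ while the target is $C$. By Lemma~\ref{lem:perturb} and the proof of Theorem~\ref{thm:main}, the error is at most $\mathsf b_R+2\verti{C'-C}_2+\xi$, where the bound on $\xi$ uses the moments of the observed data. For example, let the kernel of $C$ be $\Lambda$-Lipschitz on $[0,1]^4$, and let the surfaces be pixelated and observed with white noise of variance $\sigma^2$, as in \cite[Theorem~2]{msp}. The proof of that theorem shows that $\verti{C'-C}_2\le\sqrt2\Lambda(K_1^{-2}+K_2^{-2})^{1/2}+\sigma^2/\sqrt{K_1K_2}$. So the factor $a_R$ disappears from the discretisation and noise terms as well.
\end{remark}

\subsection{Polynomially Decaying Scores}

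Finally, let $\spa H_1$ and $\spa H_2$ be infinite-dimensional. Denote by $\spa Q(\beta)$ the set of centred distributions on $\spa H$ with finite fourth moment, kurtosis at most $9$, $\verti{M_1}_2^2+\verti{M_2}_2^2\le1$, and $\mathsf b_r\le r^{-\beta}$ for all $r\ge1$. The trace of $C$ is unbounded on this class, so the maximal risk of $\Chat_N$ is infinite.

\begin{corollary}\label{cor:decay}
For $\beta\ge1/4$ and $N\ge1$, up to absolute constants,
\[
\inf_{\widetilde C}\sup_{\spa Q(\beta)}\E\verti{\widetilde C-C}_2^2\asymp N^{-4\beta/(4\beta+1)}.
\]
The rate is attained by $\Cclip_{R,N}$ with $R=\lceil N^{2/(4\beta+1)}\rceil$.
\end{corollary}

Scores of order $r^{-\alpha}$ correspond to $\beta=\alpha-1/2$. The error in norm is then of order $N^{-(2\alpha-1)/(4\alpha-1)}$, uniformly over the class. The rate stated in \cite[Section~4.1]{msp}, for a fixed distribution with $\alpha>1$, is $N^{-(2\alpha-1)/(4\alpha+3)}$. For a fixed distribution, Theorems~\ref{thm:main} and~\ref{thm:original} also give $N^{-1/2}$ as soon as $\mathsf b_R=\mathcal O(N^{-1/2})$.

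\section{Appendices}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{lemma}{subsection}
\numberwithin{equation}{subsection}

Appendix~\ref{app:method} proves Lemma~\ref{lem:compute} and expresses clipping through self-adjoint operators. Appendix~\ref{app:perturb} collects perturbation and moment bounds. Appendix~\ref{app:proofs} proves the results of Section~\ref{sec:theory}.

\subsection{Proofs of the Results in Section~\ref{sec:methodology}}\label{app:method}

\begin{proof}[Proof of Lemma~\ref{lem:compute}]
Let $e_i$ and $f_i$ be the columns of $\mat U$ and $\mat V$. By definition,
\[
T_2([\mat X\otimes\mat X]_\tau,\mat B)=\sum_{i,j}\mat W[i,j]\,(f_i^\top\mat Bf_j)\,e_ie_j^\top ,
\]
which is the second formula. The first follows by symmetry.
\end{proof}

For $G\in\spa S_2(\spa H)$, consider the self-adjoint dilation
\[
\spa D(G)=\begin{pmatrix}0&\spa R(G)\\ \spa R(G)^*&0\end{pmatrix}
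\qquad\text{on }\spa S_2(\spa H_1)\oplus\spa S_2(\spa H_2).
\]
Its non-zero eigenvalues are $\pm\sigma_r(G)$, with eigenvectors $(A_r,\pm B_r)/\sqrt2$. Hence $\verti{\spa D(G)}_{(2k)}=\sqrt2\,\verti{\spa R(G)}_{(k)}$. We write $H_x=\spa D(x\otimes x)$. The function $\psi_\tau(t)=\operatorname{sign}(t)\min(|t|,\tau)$ is applied to self-adjoint operators through their eigenvalues. Since $(|t|-2\tau)^2\ge0$,
\begin{equation}\label{eq:scalar}
|t-\psi_\tau(t)|=(|t|-\tau)_+\le\frac{t^2}{4\tau},\qquad\tau>0 .
\end{equation}

\begin{lemma}\label{lem:dilation}
For $x,y\in\spa H$:
\begin{itemize}
\item[(a)] $\spa D([x\otimes x]_\tau)=\psi_\tau(H_x)$, $\verti{H_x}_\infty=\verti x_\infty^2$ and $\verti{H_x}_2^2=2\|x\|^4$.
\item[(b)] $\Tr(H_x^2H_y^2)=h(x,y)$. Consequently $V=\E H_X^2$ satisfies $\Tr V=2m$ and $\verti V_2=v$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:single}, the above description of the spectrum, and the oddness of $\psi_\tau$.

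For (b), given any Hilbert--Schmidt operator $z$, let $Z_z$ be the map $B\mapsto zBz^*$. Its singular values are the products $s_i(z)s_j(z)$, so $\verti{Z_z}_2^2=\verti z_2^4$. Also $Z_z^*=Z_{z^*}$ and $Z_zZ_{z'}=Z_{zz'}$. By \eqref{eq:single}, $\spa R(x\otimes x)=Z_x$, so $H_x^2$ is block diagonal with blocks $Z_xZ_x^*$ and $Z_x^*Z_x$. Therefore
\[
\Tr(H_x^2H_y^2)=\verti{Z_x^*Z_y}_2^2+\verti{Z_xZ_y^*}_2^2=\verti{Z_{x^*y}}_2^2+\verti{Z_{xy^*}}_2^2=h(x,y).
\]
By independence, $\verti V_2^2=\E\Tr(H_X^2H_{X'}^2)=v^2$.
\end{proof}

\subsection{Perturbation and Moment Bounds}\label{app:perturb}

The first lemma is the usual basic inequality for least squares; see \cite{bunea} for its use with rank constraints.

\begin{lemma}[Gap-free Perturbation Bound]\label{lem:perturb}
Let $C,\widetilde C,G,G'\in\spa S_2(\spa H)$ and $\theta\ge0$.
\begin{itemize}
\item[(a)] If $\verti{G-\widetilde C}_2\le\verti{G'-\widetilde C}_2$ and $\langle\widetilde C-C,G-G'\rangle\le\theta\verti{G-G'}_2$, then $\verti{G-C}_2\le\verti{G'-C}_2+2\theta$.
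\item[(b)] Any best $R$-separable approximation $\widetilde C_R$ of $\widetilde C$ satisfies
\[
\verti{\widetilde C_R-C}_2\le\mathsf b_R+2\verti{\spa R(\widetilde C-C)}_{(2R)}=\mathsf b_R+\sqrt2\,\verti{\spa D(\widetilde C-C)}_{(4R)} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $x=\verti{G-C}_2$ and $y=\verti{G'-C}_2$. Squaring the first hypothesis and expanding around $C$ gives $x^2-y^2\le2\langle\widetilde C-C,G-G'\rangle\le2\theta(x+y)$. This proves (a). For (b), take $G=\widetilde C_R$, let $G'$ be a best $R$-separable approximation of $C$, and apply \eqref{eq:dual} with $\DoS(G-G')\le2R$.
\end{proof}

\begin{lemma}\label{lem:order}
Let $F$ and $D$ be compact and self-adjoint, with $-D\preceq F\preceq D$. Then $\verti F_{(k)}\le\verti D_{(k)}$ for all $k$, and $\verti F_2\le\verti D_2$.
\end{lemma}

\begin{proof}
Let $u_i$ be orthonormal eigenvectors of $F$ for the $k$ eigenvalues of largest modulus. Then
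\[
\verti F_{(k)}^2=\sum_i\langle Fu_i,u_i\rangle^2\le\sum_i\langle Du_i,u_i\rangle^2\le\sum_i\|Du_i\|^2\le\verti D_{(k)}^2 .
\]
The last claim follows as $k\to\infty$.
\end{proof}

The next proof splits a Gram matrix into its diagonal and off-diagonal parts. This idea is familiar from the study of sample covariance matrices \cite{bourgain,tikhomirov}.

\begin{lemma}\label{lem:gram}
Let $D_1,\dots,D_N$ be positive semi-definite Hilbert--Schmidt operators on a Hilbert space $\spa K$. Then
\[
\verti{\textstyle\sum_nD_n}_{(k)}\le\sqrt k\,\max_n\verti{D_n}_\infty+\Big\{\sum_{n\ne l}\Tr(D_nD_l)\Big\}^{1/2}.
\]
\end{lemma}

\begin{proof}
Define $W:\spa K^N\to\spa K$ by $W(y_1,\dots,y_N)=\sum_nD_n^{1/2}y_n$. The operator $WW^*=\sum_nD_n$ has the same non-zero eigenvalues as $W^*W$, whose blocks are $D_n^{1/2}D_l^{1/2}$. The block-diagonal part of $W^*W$ has operator norm $\max_n\verti{D_n}_\infty$. The remaining part has squared Hilbert--Schmidt norm $\sum_{n\ne l}\Tr(D_nD_l)$. Now use the triangle inequality for $\verti\cdot_{(k)}$.
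\end{proof}

Matrix Rosenthal inequalities in terms of the operator norm of the variance contain the logarithm of a dimension or of an effective rank \cite{tropp,jirak}. With the Hilbert--Schmidt norm of the variance, no such factor is needed.

\begin{lemma}[Moment Bound]\label{lem:rosenthal}
Let $Y_1,\dots,Y_N$ be independent, centred, self-adjoint random operators with $\E\verti{Y_n}_2^2<\infty$. Then, for every $k\ge1$,
\[
\E\,\verti{\textstyle\sum_nY_n}_{(k)}^2\le k\,\E\max_n\verti{Y_n}_\infty^2+3\sqrt k\;\verti{\textstyle\sum_n\E Y_n^2}_2 .
\]
\end{lemma}

\begin{proof}
Let $S=\sum_nY_n$ and $\nu=\verti{\sum_n\E Y_n^2}_2$. Write $S^2=\sum_nY_n^2+Q$ with $Q=\sum_{n<l}(Y_nY_l+Y_lY_n)$, and put $\Delta^2=\sum_{n\ne l}\Tr(Y_n^2Y_l^2)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:gram},
\begin{equation}\label{eq:pathwise}
\verti S_{(k)}^2=\sum_{i\le k}s_i(S^2)\le\sqrt k\,\verti{S^2}_{(k)}\le k\max_n\verti{Y_n}_\infty^2+\sqrt k\,\big(\Delta+\verti Q_2\big).
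\end{equation}
By independence, $\E\Delta^2=\sum_{n\ne l}\Tr(\E Y_n^2\,\E Y_l^2)\le\nu^2$. The summands of $Q$ are square integrable. They are also mutually orthogonal, because two distinct pairs always contain an index that occurs only once. Since $\verti{Y_nY_l}_2^2=\verti{Y_lY_n}_2^2=\Tr(Y_n^2Y_l^2)$,
\[
\E\verti Q_2^2\le4\sum_{n<l}\E\Tr(Y_n^2Y_l^2)=2\,\E\Delta^2\le2\nu^2 .
\]
Taking expectations in \eqref{eq:pathwise} completes the proof, as $1+\sqrt2\le3$.
\end{proof}

From now on, $H_n=H_{X_n}$ and $S_\tau=N^{-1}\sum_n\psi_\tau(H_n)=\spa D(\Chat_N^{\,\tau})$. The last lemma holds for every realisation of the sample. This is what allows the clipping level to depend on the same data.

\begin{lemma}[Change of Clipping Level]\label{lem:level}
For $0<a<\infty$ and $a\le b\le\infty$,
\[
\verti{S_b-S_a}_{(k)}\le\min\Big\{\frac{\sqrt k\,b}{N},\sqrt{\frac{2\hat m}N}\Big\}+\frac{\hat v}{4a}.
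\]
If $\hat v=0$, the bound also holds for $a=0$, with the last term read as zero.
\end{lemma}

\begin{proof}
Let $g=|\psi_b-\psi_a|$ and $D_n=g(H_n)$. Then $-\sum_nD_n\preceq N(S_b-S_a)\preceq\sum_nD_n$. By Lemma~\ref{lem:order}, it suffices to bound $N^{-1}\verti{\sum_nD_n}_{(k)}$.

By \eqref{eq:scalar}, $g(t)\le\min\{b,|t|,t^2/(4a)\}$. Hence $\verti{D_n}_\infty\le b$, $\verti{D_n}_2^2\le2\|X_n\|^4$ and $0\preceq D_n\preceq H_n^2/(4a)$. The trace of a product of two positive semi-definite operators is monotone in each factor. So Lemma~\ref{lem:dilation} gives
\[
\Delta^2:=\sum_{n\ne l}\Tr(D_nD_l)\le\frac1{16a^2}\sum_{n\ne l}h(X_n,X_l)=\Big(\frac{N\hat v}{4a}\Big)^2 .
\]
Lemma~\ref{lem:gram} now yields $\verti{\sum_nD_n}_{(k)}\le\sqrt k\,b+\Delta$. Expanding the square yields $\verti{\sum_nD_n}_2^2\le2N\hat m+\Delta^2$. Together these prove the bound. If $\hat v=0$, let $a\downarrow0$ and use $\verti{S_a}_{(k)}\le\sqrt k\,a$.
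\end{proof}

\subsection{Proofs of the Results in Section~\ref{sec:theory}}\label{app:proofs}

\subsubsection{Fully Observed Functional Data}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $v=0$, then $V=0$, so $X=0$ almost surely and there is nothing to prove. Assume $v>0$ and put $k=4R$. By Lemma~\ref{lem:perturb}(b), the error bound holds with
\[
\xi=\sqrt2\,\verti{S_{\hat\tau}-\spa D(C)}_{(k)} .
\]
The definition of $\hat\tau$ gives
\begin{equation}\label{eq:tauhat}
\frac{\hat v}{4\hat\tau}=\sqrt{\frac{\hat\rho_R}{2N}}
\qquad\text{and}\qquad
\min\Big\{\frac{\sqrt k\,\hat\tau}N,\sqrt{\frac{2\hat m}N}\Big\}\le\sqrt{\frac{2\hat\rho_R}N},
\end{equation}
where $\hat v/(4\hat\tau)$ is read as zero if $\hat v=0$. The inequality is obvious when $\hat\rho_R=\hat m$. When $\hat\rho_R=\sqrt R\,\hat v$, it follows from $k\hat\tau^2/N^2=\hat\rho_R/(2N)$.

\emph{The bound in terms of $m$.} We compare $\hat\tau$ with $\infty$. By Lemma~\ref{lem:level} and \eqref{eq:tauhat},
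\[
\verti{S_{\hat\tau}-\spa D(C)}_{(k)}\le\verti{S_\infty-\spa D(C)}_2+\sqrt{2\hat m/N}+\sqrt{\hat m/(2N)}.
\]
Since $\E\verti{S_\infty-\spa D(C)}_2^2\le2m/N$ and $\E\hat m=m$, Minkowski's inequality gives $\|\xi\|_{L_2}\le5\sqrt{m/N}$.

\emph{The bound in terms of $v$.} We compare $\hat\tau$ with a deterministic level. Let
\[
\tau_0=\Big(\frac{Nv}{8\sqrt R}\Big)^{1/2},\qquad\epsilon=\Big(\frac{\sqrt R\,v}{2N}\Big)^{1/2},\qquad\text{so that}\qquad\frac{\sqrt k\,\tau_0}N=\frac v{4\tau_0}=\epsilon .
\]
We bound the three terms of
\[
S_{\hat\tau}-\spa D(C)=\{\E S_{\tau_0}-\spa D(C)\}+\{S_{\tau_0}-\E S_{\tau_0}\}+\{S_{\hat\tau}-S_{\tau_0}\}.
\]

For the first term, \eqref{eq:scalar} gives $\pm\{\psi_{\tau_0}(H_1)-H_1\}\preceq H_1^2/(4\tau_0)$. We take expectations and use Lemmas~\ref{lem:order} and~\ref{lem:dilation} to get
\begin{equation}\label{eq:term1}
\verti{\E S_{\tau_0}-\spa D(C)}_{(k)}\le\frac{\verti V_2}{4\tau_0}=\epsilon .
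\end{equation}

For the second term, let $Y_n=\psi_{\tau_0}(H_n)-\E\psi_{\tau_0}(H_n)$. Then $\verti{Y_n}_\infty\le2\tau_0$ and $0\preceq\E Y_n^2\preceq\E\{\psi_{\tau_0}(H_n)^2\}\preceq V$. Hence $\verti{\sum_n\E Y_n^2}_2\le Nv$, and Lemma~\ref{lem:rosenthal} gives
\begin{equation}\label{eq:term2}
\E\verti{S_{\tau_0}-\E S_{\tau_0}}_{(k)}^2\le\frac{4k\tau_0^2}{N^2}+\frac{3\sqrt k\,v}N=4\epsilon^2+12\epsilon^2=(4\epsilon)^2 .
\end{equation}

For the third term, let $t=\hat v/v$. Then $\E t^2=(N-1)/N\le1$ and $\sqrt{\hat\rho_R/(2N)}\le\epsilon\sqrt t$. We apply Lemma~\ref{lem:level} and \eqref{eq:tauhat}. If $\hat\tau\le\tau_0$, we take $(a,b)=(\hat\tau,\tau_0)$ and obtain the bound $\epsilon+\epsilon\sqrt t$. If $\hat\tau>\tau_0$, we take $(a,b)=(\tau_0,\hat\tau)$ and obtain $2\epsilon\sqrt t+\epsilon t$. In both cases,
\begin{equation}\label{eq:term3}
\verti{S_{\hat\tau}-S_{\tau_0}}_{(k)}\le\epsilon\,(1+2\sqrt t+t),
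\end{equation}
and the right-hand side has $L_2$ norm at most $4\epsilon$.

Combining \eqref{eq:term1}--\eqref{eq:term3}, we get $\|\xi\|_{L_2}\le9\sqrt2\,\epsilon=9(\sqrt R\,v/N)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kurtosis}]
For any sequence $(u_i)$ in $\spa H$, Minkowski's inequality and \eqref{eq:kurtosis} give
\begin{equation}\label{eq:squares}
\E\Big(\sum_i\langle X,u_i\rangle^2\Big)^2\le\kappa\Big(\E\sum_i\langle X,u_i\rangle^2\Big)^2 .
\end{equation}
Taking an orthonormal basis $(g_i)$ of $\spa H$ yields $m\le\kappa(\Tr C)^2$. Next, let $F$ be a bounded positive semi-definite operator on $\spa H_1$. Then $\Tr(FXX^*)=\sum_i\langle X,F^{1/2}g_i\rangle^2$, so $\E\{\Tr(FXX^*)\}^2\le\kappa\{\Tr(FM_1)\}^2$. We use this first with $F=X'X'^*$, conditionally on $X'$, and then with $F=M_1$:
\[
\E\verti{X^*X'}_2^4=\E\{\Tr(X'X'^*XX^*)\}^2\le\kappa\,\E\{\Tr(M_1X'X'^*)\}^2\le\kappa^2\verti{M_1}_2^4 .
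\]
By symmetry, $\E\verti{XX'^*}_2^4\le\kappa^2\verti{M_2}_2^4$. The bound on $v$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:original}]
By Lemma~\ref{lem:perturb}(b), we may take $\xi'=\sqrt2\,N^{-1}\verti{\sum_nY_n}_{(4R)}$ with $Y_n=H_n-\E H_n$. Bounding this norm by $\verti\cdot_2$ gives $\E\,\xi'^2\le4m/N$. By Lemma~\ref{lem:dilation}, $\E Y_n^2\preceq V$ and $\verti{Y_n}_\infty\le\verti{X_n}_\infty^2+\E\verti X_\infty^2$. Hence $\E\max_n\verti{Y_n}_\infty^2\le4\mu_N$, and Lemma~\ref{lem:rosenthal} gives $\E\,\xi'^2\le2N^{-2}(16R\mu_N+6\sqrt R\,Nv)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
Let $\Chat_N'$ be the empirical covariance of the second sample. The criterion in \eqref{eq:holdout} equals $\verti{G_j-\Chat_N'}_2^2-\verti{\Chat_N'}_2^2$. Let $\Pi$ be the orthogonal projection of $\spa S_2(\spa H)$ onto the span of $G_1,\dots,G_J$. Lemma~\ref{lem:perturb}(a) gives the first claim with $\zeta=2\verti{\Pi(\Chat_N'-C)}_2$. Let $\Gamma$ be the covariance operator of $X\otimes X$. As $\Pi$ depends only on the first sample and has rank at most $J$,
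\[
\E\,\zeta^2=\frac4N\,\E\Tr(\Pi\Gamma)\le\frac4N\sum_{i\le J}\gamma_i\le\frac4N\min\{\sqrt J\,\verti\Gamma_2,\Tr\Gamma\}.
\]
The uncentred second moment operator of $X\otimes X$ dominates $\Gamma$. It has trace $m$ and squared Hilbert--Schmidt norm $\E\langle X\otimes X,X'\otimes X'\rangle^2=w^2$. Thus $\Tr\Gamma\le m$ and $\verti\Gamma_2\le w$.

Given $R\le2^L$, let $R'$ be the power of two with $R\le R'<2R$. Then $\mathsf b_{R'}\le\mathsf b_R$ and $\rho_{R'}\le\sqrt2\rho_R$. The displayed inequality follows from Theorem~\ref{thm:main} applied to $R'$, since $9\cdot2^{1/4}\le11$. Finally, \eqref{eq:kurtosis} and \eqref{eq:squares} give $w^2\le\kappa\,\E\langle CX',X'\rangle^2\le\kappa^2\verti C_2^4$.
\end{proof}

\subsubsection{Data Observed on a Regular Grid}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bound.} If $C\preceq I$, then $M_1\preceq K_2I_{K_1}$ and $M_2\preceq K_1I_{K_2}$. Therefore
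\begin{equation}\label{eq:marginals}
\verti{M_1}_2^2+\verti{M_2}_2^2\le K_1K_2(K_1+K_2).
\end{equation}
As $\mathsf b_R=0$, Corollary~\ref{cor:kurtosis} bounds the risk of $\Cclip_{R,N}$ by $81\kappa\sqrt R\,K_1K_2(K_1+K_2)/N$. The rescaling is the projection onto a ball that contains $C$. It does not increase the error, and it makes the squared error at most $4K_1K_2$.

\emph{Lower bound: the distributions.} Transposing if necessary, assume $K_1\le K_2$. Put
\[
p=\lfloor\sqrt R\rfloor,\qquad\ell=\lfloor K_1/p\rfloor,\qquad d=pK_2,\qquad q=9/\kappa .
\]
Since $1\le p\le K_1$, and $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we have
\begin{equation}\label{eq:sizes}
\ell d\ge\frac{K_1K_2}2,\qquad\frac d{Nq}\ge\frac{\kappa\sqrt R\,(K_1+K_2)}{36N}.
\end{equation}
Let $\Sigma\preceq I$ be any covariance on $\R^{p\times K_2}\simeq\R^d$. Take a centred Gaussian matrix $\mat Y\in\R^{p\times K_2}$ with covariance $\Sigma$, uniform random signs $\varepsilon_1,\dots,\varepsilon_\ell$, and $\eta\sim\text{Bernoulli}(q)$, all independent. Let $\mat X\in\R^{K_1\times K_2}$ consist of the $\ell$ row blocks
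\[
q^{-1/2}\eta\,\varepsilon_1\mat Y,\quad\dots,\quad q^{-1/2}\eta\,\varepsilon_\ell\mat Y,
\]
followed by $K_1-p\ell$ zero rows.

The matrix $\mat X$ is centred. Its covariance $C_\Sigma$ is block diagonal with $\ell$ copies of $\Sigma$, padded with zeros, so $\verti{C_\Sigma}_\infty\le1$. Write $\Sigma=\sum_{i,j\le p}\mat E_{ij}\ct\Sigma_{ij}$, where the $\mat E_{ij}$ are the $p\times p$ matrix units. Then
\[
C_\Sigma=\sum_{i,j\le p}\operatorname{diag}(\mat E_{ij},\dots,\mat E_{ij},0)\ct\Sigma_{ij},
\]
so $\DoS(C_\Sigma)\le p^2\le R$. Every linear form of $\mat X$ can be written as $q^{-1/2}\eta\sum_i\varepsilon_ig_i$, where the $g_i$ are linear forms of $\mat Y$. Its variance is $\sum_i\E g_i^2$, and its fourth moment is at most
\[
\frac3q\,\E\Big(\sum_ig_i^2\Big)^2\le\frac9q\Big(\sum_i\E g_i^2\Big)^2,
\]
by \eqref{eq:squares} for the Gaussian matrix $\mat Y$. Hence the law of $\mat X$ belongs to $\spa P(R,\kappa)$. If $q=1$ and $s\ge2$, the inequalities of Khintchine and Minkowski also give $\|\sum_i\varepsilon_ig_i\|_{L_s}^2\le s\sum_i\|g_i\|_{L_s}^2\le s^2\sum_i\E g_i^2$, as claimed after the theorem.

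\emph{Lower bound: the covariances.} We use Assouad's method \cite[Chapter~2]{tsybakov}. Let $\Omega$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent uniform signs. Define
\[
\delta^2=\frac1{100}\min\Big\{\frac1d,\frac1{Nq}\Big\},\qquad\Theta_\Omega=\psi_{1/2}(\delta\Omega),\qquad\Sigma_\Omega=\tfrac23(I+\Theta_\Omega).
\]
The spectrum of $\Sigma_\Omega$ lies in $[1/3,1]$ for every $\Omega$. The diagonal entries of $\Omega^2$ equal $d$, and each off-diagonal entry is a sum of $d$ orthonormal random variables. Hence $\E\Tr\Omega^4\le2d^3$, and \eqref{eq:scalar} gives
\begin{equation}\label{eq:discrepancy}
\E\verti{\Theta_\Omega-\delta\Omega}_2^2\le\frac{\delta^4}4\,\E\Tr\Omega^4\le\frac{\delta^4d^3}2\le\Big(\frac{\delta d}{10}\Big)^2 .
\end{equation}

Suppose that $\Omega$ and $\Omega'$ differ in exactly one of the independent signs. On symmetric matrices, $\psi_{1/2}$ is the Hilbert--Schmidt projection onto the convex set $\{\verti\cdot_\infty\le1/2\}$. It is therefore $1$-Lipschitz, and $\verti{\Theta_\Omega-\Theta_{\Omega'}}_2^2\le8\delta^2$. Let $1+\nu_i$ be the eigenvalues of $\Sigma_{\Omega'}^{-1/2}\Sigma_\Omega\Sigma_{\Omega'}^{-1/2}$. Then $1+\nu_i\ge1/3$ and $\sum_i\nu_i^2\le9\verti{\Sigma_\Omega-\Sigma_{\Omega'}}_2^2\le32\delta^2$. The Kullback--Leibler divergence between the two laws of $\mat Y$ is thus
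\[
\frac12\sum_i\{\nu_i-\log(1+\nu_i)\}\le\frac12\sum_i\frac{\nu_i^2}{1+\nu_i}\le48\,\delta^2 .
\]
The matrix $\mat X$ is a function of $(\eta,\eta\mat Y,\varepsilon_1,\dots,\varepsilon_\ell)$. So the divergence between the two laws of the sample is at most $48Nq\delta^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

\emph{Lower bound: conclusion.} Given an estimator $\widetilde C$, let $\widetilde\Sigma$ be the average of its $\ell$ diagonal blocks, and let $\widetilde\Theta=\frac32\widetilde\Sigma-I$. By convexity,
\[
\verti{\widetilde C-C_{\Sigma_\Omega}}_2^2\ge\ell\,\verti{\widetilde\Sigma-\Sigma_\Omega}_2^2=\tfrac49\,\ell\,\verti{\widetilde\Theta-\Theta_\Omega}_2^2 .
\]
From here on, expectations are over both $\Omega$ and the sample. Fix $(i,j)$, and condition on all the independent signs except $\Omega_{ij}=\Omega_{ji}$. By the total variation bound, $\widetilde\Theta_{ij}\Omega_{ij}\le0$ with probability at least $1/4$. Hence $\E(\widetilde\Theta_{ij}-\delta\Omega_{ij})^2\ge\delta^2/4$, and summing over $(i,j)$ gives $\E\verti{\widetilde\Theta-\delta\Omega}_2^2\ge(\delta d/2)^2$. By \eqref{eq:discrepancy} and Minkowski's inequality, $\E\verti{\widetilde\Theta-\Theta_\Omega}_2^2\ge(2\delta d/5)^2$. Using \eqref{eq:sizes}, we conclude that
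\[
\E\verti{\widetilde C-C_{\Sigma_\Omega}}_2^2\ge\frac{16}{22500}\,\ell d\,\min\Big\{1,\frac d{Nq}\Big\}\ge\frac{16}{22500\cdot72}\,\varphi\ge10^{-6}\varphi .
\]
The maximal risk is at least this average.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
Let $\mat y\in\R^{K_1}$ and $\mat z\in\R^{K_2}$ have independent uniform signs as entries, and let $\eta\sim\text{Bernoulli}(1/N)$, all independent. Put
\[
\mat X=\theta\,\mat y\mat z^\top,\qquad\theta=\{(1+\sqrt N\eta)/2\}^{1/2}.
\]
Then $\E\theta^2=\E\theta^4=c_N$, where $c_N=(1+N^{-1/2})/2\in[1/2,1]$, and $C=c_NI$. A vector of independent signs has kurtosis at most $3$. By conditioning on $\mat z$ and using \eqref{eq:squares}, $\mat y\mat z^\top$ has kurtosis at most $9$. So $\mat X$ has kurtosis at most $9/c_N\le18$, and its law is in $\spa P(1,18)$.

With probability $(1-1/N)^{N-1}\ge1/e$, exactly one $\eta_n$ equals one. Condition on this event and on the index, say $n=1$, and also on $\mat y_1$ and $\mat z_1$. The operator $U=d^{-1}(\mat y_1\mat y_1^\top)\ct(\mat z_1\mat z_1^\top)$ is separable and has unit norm. We have $\langle C,U\rangle=c_N$ and $\langle\mat X_1\otimes\mat X_1,U\rangle=(1+\sqrt N)d/2$. For $n\ge2$, the variables
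\[
\langle\mat X_n\otimes\mat X_n,U\rangle=\frac{(\mat y_n^\top\mat y_1)^2(\mat z_n^\top\mat z_1)^2}{2d}
\]
are conditionally independent, with mean $1/2$ and second moment at most $9/4$. Hence $\langle\Chat_N-C,U\rangle$ has conditional mean $(1+\sqrt N)(d-1)/(2N)\ge(d-1)/(2\sqrt N)$ and conditional variance at most $9/(4N)$. By Chebyshev's inequality, it is at least $(d-1)/(4\sqrt N)$ with conditional probability at least $1-36/(d-1)^2\ge3/4$. Moreover, $\Tr\Chat_N=c_Nd$ on the conditioning event. So, with probability at least $3/(4e)\ge1/4$,
\begin{equation}\label{eq:spike}
\sigma_1(\Chat_N-C)\ge\frac{d-1}{4\sqrt N}\qquad\text{and}\qquad\Tr(\Chat_N-C)=0 .
\end{equation}
We work on this event and write $\hat\sigma_r=\sigma_r(\Chat_N)$.

Let $R\ge2$ and $x=\verti{\Chat_{R,N}-C}_2$. The second score of $\Chat_{R,N}$ is $\hat\sigma_2$, while $C$ is separable. Hence $x\ge\hat\sigma_2\ge\hat\sigma_{R+1}$, and $\sigma_1(\Chat_N-C)\le\hat\sigma_{R+1}+x\le2x$. This proves the first inequality.

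Now let $G=\Chat^{\rm soft}_\lambda$ and $x=\verti{G-C}_2$. Write $C=\sigma U_0$, where $U_0=I/\sqrt d$ and $\sigma=c_N\sqrt d\ge\sqrt d/2$. If $x>\sigma/12$ we are done, so assume $x\le\sigma/12$. Then $G\ne0$. Let $gU_1$ be the leading term of its expansion, with $g>0$ and $\verti{U_1}_2=1$. This term is a best separable approximation of $G$, so $\verti{gU_1-G}_2\le x$ and $\verti{gU_1-\sigma U_0}_2\le2x$. It follows that $\verti{U_1-U_0}_2\le4x/\sigma\le1/3$.

All scores of $F=\Chat_N-G$ are at most $\lambda$, and $\langle F,U_1\rangle=\lambda$. By \eqref{eq:dual} with $k=2$,
\[
\langle F,U_0\rangle\ge\lambda-\sqrt2\,\lambda/3\ge\lambda/2 .
\]
On the other hand, the trace identity in \eqref{eq:spike} gives $\langle F,U_0\rangle=\langle C-G,U_0\rangle\le x$. Thus $\lambda\le2x$, and $\sigma_1(\Chat_N-C)\le\lambda+x\le3x$. This proves the second inequality.
\end{proof}

\subsubsection{Polynomially Decaying Scores}

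\begin{proof}[Proof of Corollary~\ref{cor:decay}]
On $\spa Q(\beta)$, Corollary~\ref{cor:kurtosis} gives $v\le9$. By Theorem~\ref{thm:main}, the root mean squared error of $\Cclip_{R,N}$ is at most $R^{-\beta}+27R^{1/4}N^{-1/2}$. The stated choice of $R$ gives the upper bound.

For the lower bound, let $p=\lfloor N^{1/(4\beta+1)}\rfloor$. Since $\beta\ge1/4$, we have $p^2\le N$. Consider the family in the proof of Theorem~\ref{thm:minimax} with $K_1=K_2=p$, $R=p^2$ and $\kappa=9$. Here $\ell=q=1$, $d=p^2$ and $\delta=1/(10\sqrt N)$. Embed $\R^p$ isometrically in $\spa H_1$ and in $\spa H_2$, and rescale the data so that their covariance is $\omega\Sigma_\Omega$, where $\omega=(2p^3)^{-1/2}$.

By \eqref{eq:marginals}, $\verti{M_1}_2^2+\verti{M_2}_2^2\le1$. For $r\ge p^2$ we have $\mathsf b_r=0$. For $1\le r<p^2$, comparison with the separable operator $\frac23\omega I$ on the embedded grid gives
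\[
\mathsf b_r\le\omega\verti{\Theta_\Omega}_2\le\omega\delta d\le\sqrt{p/N}\le p^{-2\beta}\le r^{-\beta}.
\]
So the family lies in $\spa Q(\beta)$. Compressing an estimator to the embedded grid does not increase its error. Hence the lower bound proved for this family shows that every estimator has maximal risk at least
\[
10^{-6}\,\omega^2\,\frac{p^4}{N}=10^{-6}\,\frac p{2N}\ge\frac{10^{-6}}4\,N^{-4\beta/(4\beta+1)} .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{aston} Aston, J.~A.~D., Pigoli, D. and Tavakoli, S. (2017). Tests for separability in nonparametric covariance operators of random surfaces. \emph{Ann. Statist.} \textbf{45} 1431--1461.

\bibitem{bourgain} Bourgain, J. (1999). Random points in isotropic convex sets. In \emph{Convex Geometric Analysis}, MSRI Publications \textbf{34} 53--58.

\bibitem{bunea} Bunea, F., She, Y. and Wegkamp, M.~H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} \textbf{39} 1282--1309.

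\bibitem{catoni} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{48} 1148--1185.

\bibitem{hsing} Hsing, T. and Eubank, R. (2015). \emph{Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators}. Wiley.

\bibitem{jirak} Jirak, M., Minsker, S., Shen, Y. and Wahl, M. (2024). Concentration and moment inequalities for sums of independent heavy-tailed random matrices. arXiv:2407.12948.

\bibitem{ke} Ke, Y., Minsker, S., Ren, Z., Sun, Q. and Zhou, W.-X. (2019). User-friendly covariance estimation for heavy-tailed distributions. \emph{Statist. Sci.} \textbf{34} 454--471.

\bibitem{msp} Masak, T., Sarkar, S. and Panaretos, V.~M. (2020). Separable expansions for covariance estimation. arXiv:2007.12175. Journal version: \emph{Biometrika} \textbf{110} (2023) 225--247. Numbering refers to the arXiv version.

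\bibitem{mendelson} Mendelson, S. and Zhivotovskiy, N. (2020). Robust covariance estimation under $L_4$--$L_2$ norm equivalence. \emph{Ann. Statist.} \textbf{48} 1648--1664.

\bibitem{minsker} Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. \emph{Ann. Statist.} \textbf{46} 2871--2903. arXiv:1605.07129.

\bibitem{patarusau} Patarusau, A., Puchkin, N., Rakhuba, M. and Noskov, F. (2025). Dimension-free bounds for covariance estimation with tensor-train structure. arXiv:2510.08174.

\bibitem{puchkin} Puchkin, N. and Rakhuba, M. (2024). Dimension-free structured covariance estimation. In \emph{Proceedings of the 37th Conference on Learning Theory}, PMLR \textbf{247}. arXiv:2402.10032.

\bibitem{tikhomirov} Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.} \textbf{2018} 6254--6289.

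\bibitem{tropp} Tropp, J.~A. (2015). The expected norm of a sum of independent random matrices: an elementary approach. arXiv:1506.04711.

\bibitem{hero} Tsiligkaridis, T. and Hero, A.~O. (2013). Covariance estimation in high dimensions via Kronecker product expansions. \emph{IEEE Trans. Signal Process.} \textbf{61} 5347--5360.

\bibitem{tsybakov} Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem{vanloan} Van Loan, C.~F. and Pitsianis, N. (1993). Approximation with Kronecker products. In \emph{Linear Algebra for Large Scale and Real-Time Applications} 293--314. Springer.

\bibitem{zhang} Zhang, Y., Shen, W. and Kong, D. (2023). Covariance estimation for matrix-valued data. \emph{J. Amer. Statist. Assoc.} \textbf{118} 2620--2631.

\end{thebibliography}

\end{document}
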